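# The Order of the Minimax Bias in General *M*-Estimation of a Normal Mean

Claude

*Autonomous unpublished manuscript*

In this paper, the maximum asymptotic bias under a fraction $\varepsilon$ of gross errors is studied for Fisher consistent general *M*-estimators of the mean of $N(\theta,I_p)$. For dispersions convex in the parameter and fixed $0<\varepsilon<1/2$, its infimum has the exact order $\sqrt{p/\log p}$ as $p\to\infty$. For differences of convex functions and $\varepsilon$ bounded away from $1/2$, the infimum has the order $\varepsilon$, uniformly in $p$, which no estimator can improve. Both orders are compatible with an efficiency arbitrarily near one. The second construction is an existence result, with no claim on computing time or sample size.

*AMS subject classification:* 62F35; 62H12.

*Key words and phrases:* General *M*-estimation, maximum bias, convex dispersion, difference of convex functions, mean width.

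## 1. INTRODUCTION

Since Huber (1964) showed that the median has the smallest maximum bias under gross errors, this criterion has been a standard way of comparing robust procedures. With many parameters, the familiar *M*-estimators perform poorly by it. See Maronna (1976), Hampel *et al.* (1986), He and Simpson (1993), Lai, Rao and Vempala (2016), and Prasad, Balakrishnan and Ravikumar (2019). For a normal mean in $R^p$, the spatial median has a bias of order $\varepsilon\sqrt p$. Tukey's median, which solves a max–min problem, has a bias of order $\varepsilon$ for small $\varepsilon$ (see Chen, Gao and Ren (2018)).

Bai and Wu (1997) developed the asymptotics of a much larger class of *M*-estimators. Their dispersion need not be a function of the residual, and it may be convex in the parameter or a difference of two convex functions. Their theorems give consistency and asymptotic normality about a parameter determined by the actual law of the data, so gross errors move the limit. We ask how near the uncontaminated parameter this limit can be kept by the best dispersion in each of their two classes.

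Let $P_\theta=N(\theta,I_p)$, and let $\mathbf y_1,\mathbf y_2,\ldots$ be independent with the law

$$F=(1-\varepsilon)P_\theta+\varepsilon H, \tag{1.1}$$

where $H$ is arbitrary. A dispersion is a real function $\rho(y,\beta)$ on $R^p\times R^p$, Borel in $y$ and continuous in $\beta$. The general *M*-estimate $\hat\beta$ is any global minimizer of

$$\sum_{i=1}^n\rho(\mathbf y_i,\beta). \tag{1.2}$$

Put $D(y,\beta)=\rho(y,\beta)-\rho(y,0)$. We call $\rho$ *Fisher consistent* if $D(\cdot,\beta)$ is $P_\theta$-integrable for all $\theta$ and $\beta$, and

$$R(\theta,\beta)=\int D(y,\beta)\,dP_\theta(y)>R(\theta,\theta)\qquad\text{whenever }\beta\ne\theta. \tag{1.3}$$

The *maximum bias* $B(\rho,\varepsilon)$ is the supremum of the Euclidean distance $|\beta-\theta|$ over all $\theta$, all $H$ which integrate the functions $D(\cdot,\beta)$, and all minimizers $\beta$ of $\int D(y,\beta)\,dF$. It is taken to be infinite if some such $F$ has no minimizer.

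The usual two-point argument gives

$$B(\rho,\varepsilon)\ge\varepsilon. \tag{1.4}$$

Indeed, two normal laws with means $2\varepsilon$ apart are within $\varepsilon$ in total variation. The normalized maximum of their densities therefore has the form (1.1) for either mean. This argument applies to every estimator.

Our conclusions, with both infima restricted to Fisher consistent dispersions, are

$$\inf_{\rho\text{ convex in }\beta}B(\rho,\varepsilon)\asymp\sqrt{p/\log p}\qquad(0<\varepsilon<\tfrac12\text{ fixed},\ p\to\infty) \tag{1.5}$$

and

$$\inf_{\rho\text{ a difference of convex functions}}B(\rho,\varepsilon)\asymp\varepsilon\qquad(0<\varepsilon\le\varepsilon_1<\tfrac12,\ p\ge1). \tag{1.6}$$

The constants depend only on $\varepsilon$ in (1.5), and only on $\varepsilon_1$ in (1.6).

The closest earlier lower bounds concern infinitesimal contamination. He and Simpson (1993) showed that the sensitivity of locally linear estimators grows with the dimension. Lemma 1 of Prasad, Balakrishnan and Ravikumar (2019) gives the bound $\varepsilon\sqrt p$ as $\varepsilon\to0$ for convex functions of $|y-\beta|$. By (1.5), that order does not persist over all convex dispersions at a fixed $\varepsilon$. By (1.6), no growth with the dimension persists once convexity is dropped. The different question of minimizing the variance over convex losses is treated by Feng, Kao, Xu and Samworth (2024).

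Three ingredients are borrowed. The lower bound in (1.5) uses the sharp reverse Urysohn inequality of Paouris and Pathak (2026) and Bizeul (2026). For (1.6), we follow Kane, Diakonikolas, Xiao and Liu (2023) in estimating the coordinates one after another, weighting by sign patterns of the earlier coordinates, and charging the squared errors to a bounded potential. Their estimator is an online algorithm for sufficiently small $\varepsilon$, and is not defined by minimizing (1.2). Finally, storing information in the fine digits of a parameter is a device known from elicitation theory; see Frongillo and Kash (2021). The difficulty here is to use it while keeping (1.3) and the efficiency at every $\theta$.

Convex dispersions are treated in Section 2 and differences of convex functions in Section 3. Section 4 contains some further examples and the limitations of the results. Throughout, $z$ is a standard normal vector and $\bar\varepsilon=\varepsilon/(1-\varepsilon)$.

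## 2. THE BIAS OF CONVEX DISPERSIONS

Here $\rho(y,\cdot)$ is convex for every $y$. Write

$$b_p(\varepsilon)=\frac{\bar\varepsilon}{C_0}\sqrt{\frac p{\log(ep)}},$$

where $C_0$ is the absolute constant of Lemma 2.1 below. The lower bound requires no smoothness, symmetry or equivariance.

**THEOREM 2.1.** *Let $\rho$ be Fisher consistent and convex in $\beta$. For every $p\ge1$ and $0<\varepsilon<1/2$,*

$$B(\rho,\varepsilon)\ge b_p(\varepsilon). \tag{2.1}$$

*More precisely, for each $0<b<b_p(\varepsilon)$ there is a law* (1.1), *with $|\theta|=b$ and $H$ supported on at most $p+1$ points, under which $\hat\beta\to0$ a.s.*

Two lemmas will be used. The first is Corollary 1.4 of Paouris and Pathak (2026), written in terms of the Gaussian width. It was obtained independently by Bizeul (2026).

**LEMMA 2.1.** *There is an absolute constant $C_0$ with the following property. For every compact convex $K\subset R^p$ with nonempty interior, there is a matrix $T$ of determinant one such that*

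$$\mathrm E\sup_{x\in K}z'Tx\le C_0\sqrt{p\log(ep)}\,\bigl(\operatorname{vol}(K)/\omega_p\bigr)^{1/p},$$

*where $\omega_p$ is the volume of the unit ball.*

*Remark.* The classical form of this inequality (see Pisier (1989)) has $\log(ep)$ in place of $\sqrt{\log(ep)}$, and yields (2.1) with the same change.

**LEMMA 2.2.** *Let $\psi:R^p\to R^p$ be Borel and integrable under every $P_\theta$, and put $\lambda(\theta)=\int\psi\,dP_\theta$. Let $0<b<b_p(\varepsilon)$. Suppose that $\lambda$ has no zero on the sphere $|\theta|=b$, and that its Brouwer degree on $\{|\theta|<b\}$ at $0$ is not zero. Then $\int\psi\,dF=0$ for some law* (1.1) *with $|\theta|=b$ and $H$ supported on at most $p+1$ points.*

*Proof.* Let $K$ be the convex hull of the range of $\psi$. The mean of an integrable random vector lies in the convex hull of its values, so $\lambda$ takes values in $K$. Since the degree is not zero, the range of $\lambda$, and hence $K$, contains a neighborhood of $0$.

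By Carathéodory's theorem, it is enough to find $\theta$ with $|\theta|=b$ and $\lambda(\theta)\in-\bar\varepsilon K$. Suppose there is none. The connected set $-\bar\varepsilon K$ contains $0$ and misses the image of the sphere. The degree is therefore nonzero at each of its points, and

$$-\bar\varepsilon K\subset\lambda(\{|\theta|<b\}). \tag{2.2}$$

In particular, $K$ is bounded. Let $T$ be given by Lemma 2.1 for its closure.

The map $\lambda$ is smooth, with Jacobian matrix $A(\theta)=\mathrm E\,\psi(\theta+z)z'$. For each $\theta$, choose an orthogonal matrix $O$ such that $OTA(\theta)$ is symmetric and nonnegative definite. By the arithmetic–geometric mean inequality and the rotation invariance of $z$,

$$p\,|\det A(\theta)|^{1/p}\le\operatorname{tr}(OTA(\theta))=\mathrm E\,z'OT\psi(\theta+z)\le\mathrm E\sup_{x\in K}z'Tx. \tag{2.3}$$

Now (2.2), the area formula and Lemma 2.1 give

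$$\bar\varepsilon^{\,p}\operatorname{vol}(K)\le\int_{|\theta|<b}|\det A(\theta)|\,d\theta\le\Bigl(bC_0\sqrt{\log(ep)/p}\Bigr)^p\operatorname{vol}(K).$$

This contradicts $b<b_p(\varepsilon)$, and the lemma is proved.

*Proof of Theorem 2.1.* Let $\psi(y)$ be a Borel choice of subgradient of $\rho(y,\cdot)$ at $0$. Then

$$D(y,\beta)-\beta'\psi(y)\ge0\qquad\text{for all }y,\beta. \tag{2.4}$$

Taking for $\beta$ the coordinate vectors and their negatives shows that $\psi$ is integrable under every $P_\theta$. Hence $\lambda$ is smooth, as is any such expectation in a full exponential family. By (2.4) and (1.3),

$$\theta'\lambda(\theta)\le R(\theta,\theta)<R(\theta,0)=0\qquad(\theta\ne0).$$

It follows that $\lambda(0)=0$. It also follows that on every sphere about $0$ the linear homotopy from $\lambda$ to $\theta\mapsto-\theta$ has no zero. Thus the degree is $(-1)^p$, and Lemma 2.2 supplies $F$ with $\int\psi\,dF=0$.

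For $\beta\ne0$, the left side of (2.4) has the positive mean $R(0,\beta)$ under $P_0$. Its mean is then positive under the equivalent law $P_\theta$, and so under $F$. Consequently $\int D(y,\beta)\,dF>0$, and $0$ is the only minimizer under $F$. Letting $b$ increase to $b_p(\varepsilon)$ proves (2.1).

By the strong law and Theorem 10.8 of Rockafellar (1970), $n^{-1}\sum D(\mathbf y_i,\cdot)$ converges a.s. to $\int D(y,\cdot)\,dF$, uniformly on compact sets. Convexity then gives $\hat\beta\to0$ a.s. This completes the proof.

The logarithm in (2.1) is necessary. For $p\ge2$, put $a=\frac14\sqrt{\log p}$ and

$$S(x)=\log\Bigl(\frac{e^{-a^2/2}}p\sum_{j=1}^p\cosh(ax_j)\Bigr).$$

Take a smooth convex function $g$ with $g=0$ on $(-\infty,1/a]$ and $g'=1$ on $[2/a,\infty)$. Define

$$\rho_p(y,\beta)=\varphi(y-\beta),\qquad\varphi(x)=g(S(x))+\sqrt{(1+|x|^2)/p}. \tag{2.5}$$

At the model the first term is nearly always zero, so the second determines the variance. The first term takes over when the bias becomes large.

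**THEOREM 2.2.** *The dispersion* (2.5) *is smooth, strictly convex in $\beta$ and Fisher consistent. Under $P_\theta$, $\sqrt n(\hat\beta-\theta)\to N(0,v_pI_p)$ in distribution, where $v_p\to1$ as $p\to\infty$. For every fixed $0<\varepsilon<1/2$,*

$$B(\rho_p,\varepsilon)^2\le\Bigl(\frac{32\varepsilon}{1-2\varepsilon}+o(1)\Bigr)\frac p{\log p}\qquad\text{as }p\to\infty. \tag{2.6}$$

*Proof.* The function $S$ is the logarithm of a sum of exponentials of affine functions, and so is convex. Thus $\varphi$ is even and strictly convex, which gives (1.3). Its first and second derivatives are bounded, and

$$|\nabla S|_1\le a,\qquad|\nabla\varphi|_1\le a+1, \tag{2.7}$$

where $|\cdot|_1$ is the sum of the absolute values of the coordinates.

Asymptotic normality follows from Theorem 2.4 of Bai and Wu (1997). Since $\varphi$ is invariant under permutations and sign changes, both $\mathrm E\nabla\varphi(z)\nabla\varphi(z)'$ and $\mathrm E\nabla^2\varphi(z)=\mathrm E\nabla\varphi(z)z'$ are multiples of $I_p$. Therefore

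$$v_p=\frac{p\,\mathrm E|\nabla\varphi(z)|^2}{(\mathrm E\,z'\nabla\varphi(z))^2}\ge1.$$

The variables $e^{-a^2/2}\cosh(az_j)$ have mean one and fourth moment at most $e^{6a^2}=p^{3/8}$. Markov's inequality for the fourth central moment of their average gives

$$P(S(z)>1/a)=O(a^4p^{-13/8}).$$

Hence $(\mathrm E|\nabla\varphi(z)|^2)^{1/2}\le p^{-1/2}+O(a^3p^{-13/16})$. Also, since $x'\nabla S(x)\ge0$,

$$\mathrm E\,z'\nabla\varphi(z)\ge p^{-1/2}\,\mathrm E\frac{|z|^2}{\sqrt{1+|z|^2}}\to1.$$

So $v_p\to1$.

We turn to the bias. The function $\varphi$ differs by a bounded amount from the norm $\|x\|=a\max_j|x_j|+p^{-1/2}|x|$. Under (1.1), $\int D(y,\beta)\,dF$ is therefore at least $(1-2\varepsilon)\|\beta\|$ minus a constant, and a minimizer exists.

For each $p$ take any law (1.1), let $\beta$ be its minimizer, and put $u=\theta-\beta$. The first order condition and (2.7) give

$$|\mathrm E\nabla\varphi(u+z)|_1\le\bar\varepsilon(a+1). \tag{2.8}$$

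By symmetry we may suppose that all $u_j\ge0$. Put

$$U=\frac1p\sum_je^{a(u_j+z_j)-a^2/2},\qquad V=\frac1p\sum_je^{-a(u_j+z_j)-a^2/2}.$$

Summing the coordinates of the gradient in (2.8), we obtain

$$\mathrm E\Bigl[g'\Bigl(\log\frac{U+V}2\Bigr)\frac{U-V}{U+V}\Bigr]\le\bar\varepsilon+\frac2a. \tag{2.9}$$

The integrand lies in $[-1,1]$. Moreover $\mathrm EV\le1$ and $\operatorname{Var}V\le e^{a^2}/p\to0$.

Fix $c>\varepsilon/(1-2\varepsilon)$, so that $c/(1+c)>\bar\varepsilon$. There is no subsequence of dimensions along which

$$(U+V)/2\ge1+c-o_P(1). \tag{2.10}$$

For otherwise the integrand in (2.9) would be at least $c/(1+c)-o_P(1)$, which is impossible.

If $u_j>\log p$ for some $j$ along a subsequence, the $j$th term alone makes $U\to\infty$ in probability, and (2.10) holds. So $\max_ju_j\le\log p$ for all large $p$.

Next put $k_j=\min(e^{au_j},\sqrt p)$ and $U^*=p^{-1}\sum_jk_je^{az_j-a^2/2}\le U$. We have $\mathrm EU^*\ge1$ and $\operatorname{Var}U^*\le p^{-7/16}\mathrm EU^*$, so that $U^*/\mathrm EU^*\to1$ in probability. As (2.10) is excluded for every $c>\varepsilon/(1-2\varepsilon)$,

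$$\frac1p\sum_j\Bigl(\frac{k_j+e^{-au_j}}2-1\Bigr)=\frac{\mathrm EU^*+\mathrm EV}2-1\le\frac\varepsilon{1-2\varepsilon}+o(1).$$

A summand with $e^{au_j}\le\sqrt p$ is at least $a^2u_j^2/2$. Each of the others is at least $\sqrt p/2-1$, so there are only $O(\sqrt p)$ of them. It follows that

$$|u|^2\le\frac{2p}{a^2}\Bigl(\frac\varepsilon{1-2\varepsilon}+o(1)\Bigr)+O(\sqrt p\,\log^2p).$$

The sequence of laws was arbitrary, and (2.6) is proved.

Theorems 2.1 and 2.2 together give (1.5).

## 3. THE BIAS OF NON-CONVEX DISPERSIONS

For differences of convex functions the dimension can be removed from the bias altogether.

**THEOREM 3.1.** *Let $0<\varepsilon_1<1/2$ and $\eta>0$. There is a constant $C=C(\varepsilon_1,\eta)$ such that, for every $p\ge1$ and $\delta>0$, some dispersion $\rho$ has the following properties.*

(i) *It is Fisher consistent, bounded and infinitely differentiable, and each of its derivatives is bounded.*

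(ii) *Under every $P_\theta$, $\sqrt n(\hat\beta-\theta)\to N(0,V_\theta)$ in distribution, with $V_\theta\le(1+\eta)I_p$.*

(iii) *For all $0\le\varepsilon\le\varepsilon_1$, $B(\rho,\varepsilon)\le C\varepsilon+\delta$. Under each corresponding law* (1.1), *almost surely $\hat\beta$ exists and $|\hat\beta-\theta|\le C\varepsilon+\delta$ for all large $n$.*

*Remark.* For large $A$, such a $\rho$ is the difference of the strictly convex functions $\rho+A|y-\beta|^2$ and $A|y-\beta|^2$. Both have Lipschitz gradients with mean zero under $P_\theta$ at $\beta=\theta$. So $\rho$ falls under Section 3 of Bai and Wu (1997). Since $\delta$ is arbitrary, (iii) and (1.4) give (1.6).

We first choose some constants, none of which depends on $p$ or $\delta$. Put $\alpha=\varepsilon_1/(1-\varepsilon_1)<1$. Take $0<\kappa<1/2$ and $q>2$ such that

$$\alpha\frac{1+\kappa}{1-\kappa}<1,\qquad\alpha\frac q{q-1}<\sqrt\alpha. \tag{3.1}$$

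Let $\ell(t)=1-e^{-t^2/(2s^2)}$ be Welsch's dispersion, and put $\chi=\kappa s\ell'$, so that $|\chi|\le\kappa$. Write

$$L(t)=\mathrm E\,\ell(t+z_1)=1-\frac s{\sqrt{1+s^2}}e^{-t^2/(2+2s^2)},\qquad m(t)=\mathrm E\,\chi(t+z_1)=\kappa sL'(t).$$

As $s\to\infty$, the ratio $v=\mathrm E\,\ell'(z_1)^2/L''(0)^2$ tends to one by dominated convergence. Fix $s$ so large that $v<1+\eta$ and $s/\sqrt{1+s^2}>\sqrt\alpha$. By the formula for $L$, there is a constant $C_1$ such that

$$\begin{aligned}m(t)^2&\le C_1(L(t)-L(0))&&\text{for all }t,\\|t|&\le C_1|m(t)|&&\text{whenever }L(t)-L(0)\le\sqrt\alpha.\end{aligned} \tag{3.2}$$

The functions $\ell,\chi,L,m$ extend continuously to $[-\infty,\infty]$, and the condition in the second line excludes $t=\pm\infty$. For a large $M\ge1$, to be fixed below, put

$$\gamma=e^{-\alpha M^2/2},\qquad\Lambda=e^{\sqrt\alpha M^2/2}.$$

Let $\sigma_1,\ldots,\sigma_p$ be independent uniform signs. Denote expectation over them by $\langle\cdot\rangle$, and the associated norms by $\|\cdot\|_q$. Let $\mathcal W_j$ be the set of functions $w(\sigma_1,\ldots,\sigma_{j-1})$ such that

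$$0\le w\le1+\gamma,\qquad\langle w\rangle=1,\qquad\langle w\sigma_l\rangle=0\quad(l<j). \tag{3.3}$$

This is a compact polytope containing the constant $1$. Put

$$\pi_j(\sigma,x)=\prod_{l\le j}(1+\sigma_l\chi(x_l)),\qquad\tilde w(x)=\langle w\,\pi_{j-1}(\cdot,x)\rangle\quad(w\in\mathcal W_j).$$

Then $0\le\tilde w\le1+\gamma$, and $\tilde w$ depends only on $x_1,\ldots,x_{j-1}$.

For $j\ge2$, choose an infinitely differentiable curve $c_j:R\to\mathcal W_j$ of period one which passes through every vertex of $\mathcal W_j$. Such a curve is obtained by running along segments between the vertices and pausing at each. For small $\tau>0$, put $w_{1,\beta}=1$ and $w_{j,\beta}=c_j(\tau^{-2/3}\beta_{j-1})$. The dispersion is

$$\rho(y,\beta)=\sum_{j=1}^p\tau^{j-1}\,\tilde w_{j,\beta}(y-\beta)\,\bigl(1+\ell(y_j-\beta_j)\bigr). \tag{3.4}$$

The $j$th term estimates $\theta_j$, with weights computed from the earlier residuals. A tiny change of $\beta_{j-1}$ moves $w_{j,\beta}$ to any vertex, so the minimization also selects the weights. It removes weight from the sign patterns on which the outliers have accumulated. The equalities in (3.3) prevent this freedom from disturbing the estimate at the model.

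For a law $H$ on $[-\infty,\infty]^p$, define

$$h_j=\int\pi_j(\sigma,x)\,dH(x),\qquad d_j=\int\chi(x_j)\,\pi_{j-1}(\sigma,x)\,dH(x).$$

Then $h_0=1$, $h_j=h_{j-1}+\sigma_jd_j>0$ and $\langle h_j\rangle=1$. The first of two lemmas limits the total pull which $H$ can exert from patterns where $h_{j-1}$ is not large.

**LEMMA 3.1.** *For every $H$ and $p$,*

$$\sum_{j=1}^p\Bigl\langle\frac{d_j^2}{h_{j-1}+h_{j-1}^2/\Lambda}\Bigr\rangle\le\sqrt\alpha M^2+4.$$

*Proof.* Let $\Psi(h)=-\int_0^h\log(1+\Lambda/t)\,dt\le0$. Its second derivative $\Psi''(h)=1/(h+h^2/\Lambda)$ is convex. So for $|d|<h$,

$$\Psi(h+d)+\Psi(h-d)-2\Psi(h)=d^2\int_{-1}^1(1-|t|)\Psi''(h+td)\,dt\ge d^2\Psi''(h).$$

Averaging over $\sigma_j$ first, we see that the $j$th term of the sum is at most $2\langle\Psi(h_j)-\Psi(h_{j-1})\rangle$. The whole sum is therefore at most

$$-2\Psi(1)\le2\log(1+\Lambda)+2\le\sqrt\alpha M^2+4.$$

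The second lemma deals with the optimality conditions for (3.4) in the limit $\tau\to0$. In it $u$ plays the part of $\theta-\beta$, and $J$ is the law of the residual.

**LEMMA 3.2.** *The following holds for all $M$ above a bound which does not depend on $p$. Let $0\le\varepsilon\le\varepsilon_1$ and $u\in[-\infty,\infty]^p$. Let $J=(1-\varepsilon)P_u+\varepsilon H$, where $P_u$ is the law of $u+z$ and $H$ is a law on $[-\infty,\infty]^p$. Suppose that, for $j=1,\ldots,p$, there are $w_j\in\mathcal W_j$ such that*

(a) $\int\tilde w_j(x)\chi(x_j)\,dJ=0$;

(b) *$w_j$ minimizes $\int\tilde w(x)(1+\ell(x_j))\,dJ$ over $w\in\mathcal W_j$;*

(c) $(L(u_j)-L(0))\int\tilde w_j\,dP_u\le\bar\varepsilon(1+\gamma)$.

*Then $|u|\le C_1M\bar\varepsilon$.*

*Proof.* Write $m_j=m(u_j)$ and $\nu_j=\prod_{l\le j}(1+m_l\sigma_l)$. By the independence of the coordinates,

$$\int\tilde w_j\,dP_u=\langle w_j\nu_{j-1}\rangle>0.$$

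If $\varepsilon=0$, (c) gives $u=0$. So let $\varepsilon>0$. We prove by induction on $j$ that

$$\sum_{l\le j}m_l^2\le M^2\bar\varepsilon^2. \tag{3.5}$$

Suppose that (3.5) holds for $j-1$. Put $\mu^2=\sum_{l<j}m_l^2$, and write $w,\nu,h$ for $w_j,\nu_{j-1},h_{j-1}$. In this proof $o(1)$ refers to $M\to\infty$, uniformly in $p,j,\varepsilon,u$ and $H$.

*Step 1. The uncontaminated part keeps its weight.* Since $|m_l|\le\kappa$, Taylor's formula gives

$$\langle(1+m_l\sigma_l)^{1+\kappa}\rangle\le1+\frac{\kappa(1+\kappa)}{2(1-\kappa)}m_l^2.$$

By (3.3), $(1-w)_+\le1$ and $\langle(1-w)_+\rangle=\langle(w-1)_+\rangle\le\gamma$. Also $\mu\le\alpha M$. Hölder's inequality and (3.1) now give

$$\langle(1-w)_+\nu\rangle\le\|\nu\|_{1+\kappa}\,\gamma^{\kappa/(1+\kappa)}\le\exp\Bigl\{\frac{\kappa\alpha M^2}2\Bigl(\frac\alpha{1-\kappa}-\frac1{1+\kappa}\Bigr)\Bigr\}=o(1).$$

Hence

$$\langle w\nu\rangle\ge1-o(1). \tag{3.6}$$

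*Step 2. Heavily contaminated patterns get no weight.* Put

$$k=(1-\varepsilon)(1+L(u_j))\le2,\qquad h^*=\int(1+\ell(x_j))\pi_{j-1}(\sigma,x)\,dH(x),$$

so that $h\le h^*\le2h$. Condition (b) says that $w$ minimizes $\langle wg\rangle$ over $\mathcal W_j$, where

$$g=k(\nu-1)+\varepsilon h^*.$$

This is a linear program. The multipliers of the equalities in (3.3) form an affine function $f(\sigma)$ such that $w=0$ where $g>f$, and $w=1+\gamma$ where $g<f$. Thus $(1-w)(g-f)\ge\gamma|g-f|$ pointwise. Since $\langle(1-w)f\rangle=0$ and $|1-w|\le1$, we get $\gamma\|g-f\|_1\le\|g\|_1$, and so

$$\|f\|_1\le2\|g\|_1/\gamma. \tag{3.7}$$

Below, $C_q$ denotes constants depending only on $q$. As $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$(1-\nu)_+\le(-\log\nu)_+\le\Bigl|\sum_{l<j}m_l\sigma_l\Bigr|+\mu^2.$$

By Khintchine's inequality and $\mu\le M\bar\varepsilon$, we have $\|(1-\nu)_+\|_q\le C_qM^2\varepsilon$. Since $\langle\nu\rangle=1$, it follows that

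$$\|g\|_1\le4\|(1-\nu)_+\|_1+2\varepsilon\le C_qM^2\varepsilon.$$

Khintchine's inequality also gives $\|f\|_q\le C_q\|f\|_1$, because attaching an independent sign to the constant term of $f$ does not change the law of $|f|$.

On $\{w>0\}$ we have $g\le f$, and hence $\varepsilon h\le|f|+2(1-\nu)_+$. Together with (3.7), these bounds yield

$$\|h1_{\{w>0\}}\|_q\le C_qM^2/\gamma.$$

By Jensen's inequality for the probability density $h$, and by (3.1),

$$\langle h^21_{\{w>0\}}\rangle\le\langle h^q1_{\{w>0\}}\rangle^{1/(q-1)}\le(C_qM^2/\gamma)^{q/(q-1)}=o(\Lambda).$$

Consequently

$$\langle w^2(h+h^2/\Lambda)\rangle\le1+o(1). \tag{3.8}$$

*Step 3. Closing the induction.* Condition (a) reads

$$(1-\varepsilon)m_j\langle w\nu\rangle+\varepsilon\langle wd_j\rangle=0.$$

From (3.6), (3.8) and the Cauchy–Schwarz inequality,

$$m_j^2\le(1+o(1))\,\bar\varepsilon^2\Bigl\langle\frac{d_j^2}{h_{j-1}+h_{j-1}^2/\Lambda}\Bigr\rangle.$$

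The same estimate holds at all earlier indices. By Lemma 3.1,

$$\sum_{l\le j}m_l^2\le(1+o(1))(\sqrt\alpha M^2+4)\,\bar\varepsilon^2.$$

As $\alpha<1$, this is at most $M^2\bar\varepsilon^2$ for large $M$. So (3.5) and (3.6) hold for every $j$.

Finally, (c) and (3.6) give $L(u_j)-L(0)\le\alpha(1+o(1))\le\sqrt\alpha$ for large $M$. By (3.2), $|u_j|\le C_1|m_j|$, and the lemma follows from (3.5).

*Proof of Theorem 3.1.* Fix $M$ so large that Lemma 3.2 holds and $(1+\gamma)v<1+\eta$. Put $C=2C_1M$. Now fix $p$, $\delta$ and the curves $c_j$. We show that (3.4) has the stated properties when $\tau$ is small. From here on, $O(\cdot)$ refers to $\tau\to0$. Its constants may depend on $p$ and the curves, but not on $\theta,\beta,\varepsilon$ or $H$. We write $u=\theta-\beta$.

(i) The smoothness and the bounds are clear from (3.4). Put $W_j=\int\tilde w_{j,\beta}\,dP_u$. By (3.3),

$$W_j-1=\sum_{I\subset\{1,\ldots,j-1\},\,|I|\ge2}\Bigl\langle w_{j,\beta}\prod_{l\in I}\sigma_l\Bigr\rangle\prod_{l\in I}m(u_l), \tag{3.9}$$

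and the coefficients are bounded by one. Hence $W_j-1=O(\sum_{l<j}m(u_l)^2)$. By independence,

$$R(\theta,\beta)-R(\theta,\theta)=\sum_j\tau^{j-1}\bigl\{L(u_j)-L(0)+(W_j-1)(1+L(u_j))\bigr\}. \tag{3.10}$$

The last term in the braces involves only the $m(u_l)$ with $l<j$, and it carries a higher power of $\tau$ than the corresponding $L(u_l)-L(0)$. So the first line of (3.2) gives

$$R(\theta,\beta)-R(\theta,\theta)\ge(1-O(\tau))\sum_j\tau^{j-1}(L(u_j)-L(0)). \tag{3.11}$$

For small $\tau$ this proves (1.3). It also shows that the left side is bounded away from zero outside any neighborhood of $\theta$.

(iii) For a law (1.1), write $\int\rho(y,\beta)\,dF=\sum_j\tau^{j-1}\Phi_j(\beta)$ according to (3.4). Each $\Phi_j$ lies in $[0,4]$ and depends only on $\beta_1,\ldots,\beta_j$. Call $\beta$ *nearly optimal* if the sum is within $\tau^p$ of its infimum. We claim that for such $\beta$, the law of $y-\beta$ and the weights $w_{j,\beta}$ satisfy (a), (b) and (c) up to errors $O(\tau^{1/6})$.

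Varying $\beta_j$ alone shows that

$$\Phi_j(\beta)\le\inf_t\Phi_j(\beta_1,\ldots,\beta_{j-1},t)+O(\tau). \tag{3.12}$$

The weight in $\Phi_j$ does not involve $\beta_j$, so $\partial^2\Phi_j/\partial\beta_j^2=O(1)$ everywhere. Hence (3.12) implies

$$\partial\Phi_j(\beta)/\partial\beta_j=O(\tau^{1/2}), \tag{3.13}$$

which is the approximate form of (a).

Next take $t=\theta_j$ in (3.12). The normal part of $\Phi_j$ decreases by $(1-\varepsilon)W_j(L(u_j)-L(0))$, while the other part increases by at most $\varepsilon(1+\gamma)$. This gives (c) up to $O(\tau)$.

Condition (b) is trivial for $j=1$. For $j\ge2$, let $w$ be a vertex of $\mathcal W_j$. Move $\beta_{j-1}$ by at most $\tau^{2/3}$ so that $w_{j,\beta}$ becomes $w$. The terms before $\Phi_{j-1}$ are unchanged. By (3.13) and the bound on the second derivative, $\Phi_{j-1}$ changes by $O(\tau^{7/6})$. The new value of $\Phi_j$ is

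$$\int\tilde w(y-\beta)(1+\ell(y_j-\beta_j))\,dF+O(\tau^{2/3}),$$

where $\beta$ denotes the original point. The later terms contribute $O(\tau^j)$ to the sum. Using near optimality and dividing by $\tau^{j-1}$, we get

$$\Phi_j(\beta)\le\int\tilde w(y-\beta)(1+\ell(y_j-\beta_j))\,dF+O(\tau^{1/6}).$$

A linear function on $\mathcal W_j$ attains its minimum at a vertex, so the claim is proved.

Suppose now that, along a sequence $\tau\to0$, there are laws (1.1) with $\varepsilon\le\varepsilon_1$ and nearly optimal points with $|u|>C\varepsilon+\delta$. By compactness we may pass to a subsequence along which $\varepsilon$ and the weights converge, $u$ converges in $[-\infty,\infty]^p$, and the law of $y-\beta$ under $H$ converges weakly on that space. The integrands in (a), (b) and (c) are continuous there and depend linearly on the weights. So the limits satisfy these conditions exactly. Lemma 3.2 gives $|u|\le C_1M\bar\varepsilon\le C\varepsilon$ in the limit, a contradiction.

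Thus, for small $\tau$, every nearly optimal point of every such law is within $C\varepsilon+\delta$ of $\theta$. In particular minimizing sequences are bounded, minimizers exist, and $B(\rho,\varepsilon)\le C\varepsilon+\delta$.

For the sample statement, note that (3.4) is a linear combination, with coefficients bounded in $\beta$, of finitely many products $\prod_lf_l(y_l-\beta_l)$ with $f_l\in\{1,\ell,\chi\}$. Each $f_l$ has bounded variation. The Glivenko–Cantelli theorem for orthants therefore gives

$$\sup_{\beta\in R^p}\Bigl|\frac1n\sum_{i=1}^n\rho(\mathbf y_i,\beta)-\int\rho(y,\beta)\,dF\Bigr|\to0\qquad\text{a.s.} \tag{3.14}$$

Once this supremum is below $\tau^p/3$, any sequence minimizing (1.2) is eventually nearly optimal. Hence $\hat\beta$ exists and is nearly optimal.

(ii) Under $P_\theta$, (3.11) and (3.14) give $\hat\beta\to\theta$ a.s. Let $\psi=\nabla_\beta\rho(y,\theta)$ and $Q=\int\psi\psi'\,dP_\theta$. Let $G$ be the Hessian of $R(\theta,\cdot)$ at $\theta$, and put $\Gamma=\operatorname{diag}(1,\tau,\ldots,\tau^{p-1})$.

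Every product in (3.9) has at least two factors which vanish at $u=0$. So no derivative of a curve $c_j$ enters $G$. By (3.10), the $(k,l)$ entry of $G-L''(0)\Gamma$ is $O(\tau^{\max(k,l)})$, and therefore

$$\Gamma^{-1}G=L''(0)I_p+O(\tau).$$

In particular $G$ is nonsingular for small $\tau$. Taylor expansion of the estimating equation then gives asymptotic normality, with $V_\theta=G^{-1}QG^{-1}$.

Differentiating (3.4), we find that at $y=\theta+z$ the $j$th coordinate of $\Gamma^{-1}\psi$ is

$$-\tilde w_{j,\theta}(z)\,\ell'(z_j)+O(\tau\cdot\tau^{-2/3}).$$

The leading terms are uncorrelated, since $\tilde w_{j,\theta}(z)$ depends only on $z_1,\ldots,z_{j-1}$ and $\mathrm E\,\ell'(z_j)=0$. Also $\mathrm E\,\tilde w_{j,\theta}(z)^2\le(1+\gamma)\mathrm E\,\tilde w_{j,\theta}(z)=1+\gamma$. Hence

$$V_\theta=(\Gamma^{-1}G)^{-1}(\Gamma^{-1}Q\Gamma^{-1})(G\Gamma^{-1})^{-1}\le\bigl((1+\gamma)v+O(\tau^{1/3})\bigr)I_p.$$

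For small $\tau$ this is at most $(1+\eta)I_p$ at every $\theta$. All three assertions are now established.

## 4. SOME EXAMPLES AND COMMENTS

### 4.1. *Dispersions which change with the observation.*

Bai and Wu (1997) allow a different dispersion $\rho_i$ for each observation. If each $\rho_i$ is convex and Fisher consistent, so is $n^{-1}\sum_{i\le n}\rho_i$. By Theorem 2.1, for every $n$ the minimizer of the expected criterion has maximum bias at least $b_p(\varepsilon)$.

### 4.2. *Linear regression.*

Let $P_\theta$ be the law of $(x,y)$, where $y=x'\theta+e$, and $x\sim N(0,I_p)$ and $e\sim N(0,1)$ are independent. Let $H$ contaminate the pair $(x,y)$. Theorem 2.1 remains true for any convex Fisher consistent $\rho(x,y,\beta)$ whose expected subgradient $\lambda(\theta)$ at $\beta=0$ is continuous in $\theta$.

To see this, note that (2.2) makes $\psi$ bounded. Then $\lambda$ is continuously differentiable, with $A(\theta)=\int\psi\,e\,x'\,dP_\theta$. Conditioning on $e$ gives (2.3) with the extra factor $\mathrm E|e|<1$, and the rest of the proof is unchanged. Under these conditions the bound covers Mallows estimators with a convex dispersion and any choice of nonnegative design weights.

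### 4.3. *Roots of estimating equations.*

Lemma 2.2 does not require convexity. Let $\psi(y,\beta)$ be any estimating function for the normal mean, integrable under every $P_\theta$. Suppose that $\theta\mapsto\int\psi(y,0)\,dP_\theta$ vanishes only at $0$ and has a nonsingular derivative there. Its degree is then $\pm1$. So for each $0<b<b_p(\varepsilon)$, the equation $\int\psi(y,\beta)\,dF=0$ has a root at distance $b$ from $\theta$ under some law (1.1). The guarantee which Theorem 3.1 gives for global minimizers therefore cannot hold for all roots of such an equation.

### 4.4. *Errors without moments.*

In parts (i) and (iii) of Theorem 3.1, normality was used only through the independence of the coordinates and the properties of $L$. Suppose the error coordinates are independent with a common symmetric unimodal density, for example the Cauchy. Then $L$ is smooth and even, $L'>0$ on $(0,\infty)$, and $L(\infty)=1$. For large $s$ we also have $L''(0)>0$ and $1-L(0)>\sqrt\alpha$. These facts give (3.2), so (i) and (iii) hold with $C$ depending also on the density.

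### 4.5. *Limitations.*

The term $\delta$ in Theorem 3.1 cannot be dropped for large $p$ when $\rho$ satisfies (i) and $G$ is nonsingular. If it could, the minimizer under contamination at a point $y$ would tend to $\theta$ as $\varepsilon\to0$. By the implicit function theorem, its bias would be $\varepsilon|G^{-1}\psi(y)|+o(\varepsilon)$. But the information inequality gives $\int|G^{-1}\psi|^2\,dP_\theta\ge p$. This is the obstruction of He and Simpson (1993), and Theorem 3.1 shows that it can be confined to arbitrarily small $\varepsilon$.

Our proof gives no useful bound on how small $\tau$ in (3.4) must be, and that dispersion is not proposed for computation. For convex dispersions, we have found the order in $p$ for each fixed $\varepsilon$. The coefficient of $\sqrt{p/\log p}$ for small $\varepsilon$ is only placed between multiples of $\varepsilon$ and $\sqrt\varepsilon$.

## REFERENCES

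[1] Bai, Z. D., and Wu, Y. (1997). General *M*-estimation. *J. Multivariate Anal.* **63** 119–135.

[2] Bizeul, P. (2026). Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

[3] Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

[4] Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex *M*-estimation via score matching. arXiv:2403.16688.

[5] Frongillo, R., and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* **108** 857–879.

[6] Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

[7] He, X., and Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

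[8] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[9] Kane, D. M., Diakonikolas, I., Xiao, H., and Liu, S. (2023). Online robust mean estimation. arXiv:2310.15932.

[10] Lai, K. A., Rao, A. B., and Vempala, S. (2016). Agnostic estimation of mean and covariance. In *Proc. 57th IEEE Symposium on Foundations of Computer Science*, pp. 665–674.

[11] Maronna, R. A. (1976). Robust *M*-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

[12] Paouris, G., and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

[13] Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, Cambridge.

[14] Prasad, A., Balakrishnan, S., and Ravikumar, P. (2019). A unified approach to robust mean estimation. arXiv:1907.00927.

[15] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press, Princeton.
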